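# Communication complexity of multi-agent stochastic control with private convex costs and a coupling constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent system; Coupling constraint; Dual decomposition; Communication complexity; Lower bound

## Abstract

This paper studies how many bits must be exchanged to control, within $\epsilon$ of the social optimum, linear stochastic agents that share a resource budget on every sample path. Each agent has $p$ states, $q$ inputs and a private strongly convex cost with bounded Hessian. The horizon and the number of agents are fixed, and $d=p+q$. Without noise, or with quadratic costs, polylogarithmically many bits suffice.

For all $p\ge q\ge1$, we give fixed systems on which the deterministic complexity is $\Theta(\epsilon^{-d/2})$ and the randomized complexity is $\epsilon^{-d/(d+2)}$ up to logarithmic factors. In these systems the agents have the same controllable dynamics, two have discrete noise, and a third has continuous noise. The lower bounds allow arbitrary messages, unlimited rounds and replanning. The upper bounds hold for every system.

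The deterministic upper bound is attained by publishing a table of each cost. Hence, in the worst case, no deterministic decomposition method saves more than a constant factor in communication over centralization. Smaller polynomial lower bounds are proved for two scalar agents with different dynamics and smooth noise.

## 1. Introduction

Dynamic agents that draw on a common resource arise in power systems, robotics and workload allocation [1,2]. A central system can compute their optimal inputs if it is given their cost functions. However, a general convex function is expensive to transmit, and its owner may wish to keep it private.

Dual decomposition is meant to avoid both problems. Rokhforoz, Kebriaei and Nili Ahmadabadi [1] combine it with approximate dynamic programming for linear stochastic agents with general strongly convex costs, so that only multipliers and inputs are exchanged. In their Section 7, they weigh these repeated exchanges against the difficulty of sending unstructured costs to the central system. This raises the question of how much any decomposition method can save.

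For static convex problems the saving is exponential. In fixed dimension, polylogarithmically many bits give accuracy $\epsilon$, so the lower bounds of Tsitsiklis and Luo [3] and their successors [4,5] cannot be polynomial in $1/\epsilon$. The informational efficiency of prices in convex economies is also classical [6]. The negative results of Calsamiglia [7] and of Nisan and Segal [8] rely on increasing returns or combinatorial preferences.

For stochastic dynamic agents, the exact multipliers depend on the history of the disturbances [9]. Singh, Kumar and Xie [2] show that repeated bidding on price paths is nevertheless optimal for linear–quadratic Gaussian agents. Their scheme for general agents works on the tree of uncertainties, and they point out its very high complexity. We know of no proof that a large amount of communication is unavoidable. The static lower bounds do not transfer to the tree, since an agent holds only a function of $d$ variables and has to act only along the realized path.

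In this paper, we determine the worst-case dependence of the communication on $\epsilon$ for the model of [1], with Hessians bounded above and with a fixed horizon and number of agents. To our knowledge, these are the first lower bounds for this problem that are polynomial in $1/\epsilon$ and hold for all protocols. The contributions are:

- For every system, $O(\epsilon^{-d/2})$ bits suffice deterministically. With shared randomness, $\epsilon^{-d/(d+2)}$ bits suffice up to logarithmic factors.
- Both exponents are optimal on a class of systems with common controllable dynamics and at least three agents (Assumption 4), even for Hessians arbitrarily close to the identity. On the hard instances, a deterministic protocol discloses a constant fraction of the private data.
- For two scalar agents with different dynamics and smooth noise, $\Omega(\epsilon^{-1/4})$ bits are needed deterministically and $\Omega(\epsilon^{-1/5})$ with randomization.

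Several tools are borrowed. The tables are the entropy construction of Kolmogorov and Tikhomirov [10]. Signed bumps, and sampling around a deterministic approximation, go back to Bakhvalov's work on integration; see [11]. Multilevel sampling is taken from [12], and its recursive use for Lipschitz nested expectations is developed by Şen, Hu and Kuhn [13]. The randomized lower bounds use the gap-Hamming theorem of Chakrabarti and Regev [14]. Related two-party estimation problems are studied in [15,16]. The main new step is Lemma 5. It shows that the optimal first input can measure the correlation between the fine structures of two private costs over a $d$-dimensional region.

Section 2 defines the problem, and Sections 3 and 4 describe two protocols. Section 5 bounds their cost and proves the matching lower bounds. Section 6 treats the two-agent example, and Section 7 concludes.

*Notations:* Agents are indexed by superscripts, and $u_{1:n}=(u(1),\dots,u(n))$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathrm{Id}$, and $\mathbf 1$ is the all-ones vector. For a random vector $y$, $\|y\|_1=\mathbf E\|y\|$ and $\|y\|_\infty=\operatorname{ess\,sup}\|y\|$. Positive constants $c,C$ may change from line to line. They may depend on all public data, but not on $\epsilon$ or the private costs.

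## 2. System model and problem formulation

There are $I$ agents, with states $x^i(n)\in\mathbb R^p$ and inputs $u^i(n)\in\mathcal U\subset\mathbb R^q_+$. Put $T=N-1$ and $d=p+q$. The initial states $x^i(1)$ are given, and

$$x^i(n+1)=A^ix^i(n)+B^iu^i(n)+w^i(n),\qquad n=1,\dots,T. \tag{1}$$

The social cost of an input sequence $u$ under disturbances $w$ is

$$f(u,w)=\sum_{i=1}^I\Big(U^i_N(x^i(N))+\sum_{n=1}^{T}U^i(x^i(n),u^i(n))\Big).$$

Let $\mathcal F_n$ be generated by the disturbances $w_{1:n-1}$ of all agents. A policy is *feasible* if $u(n)$ is $\mathcal F_n$-measurable and lies almost surely in

$$\mathcal A_n=\Big\{(v^1,\dots,v^I)\in\mathcal U^I:\ \sum_i v^i\le b(n)\Big\}. \tag{2}$$

We write $J(u)=\mathbf E f(u,w)$, and $J^*$ for the infimum over feasible policies.

**Assumption 1.** The disturbances $w^i(n)$ are bounded and mutually independent.

**Assumption 2.** The set $\mathcal U$ is compact and convex, and every $\mathcal A_n$ is nonempty.

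**Assumption 3.** Every stage or terminal cost $U$ is nonnegative and $C^2$, with $\mu\,\mathrm{Id}\preceq\nabla^2U\preceq L\,\mathrm{Id}$ and $\|\nabla U(0)\|\le G$. Here $0<\mu<1<L$.

These assumptions hold throughout. Any pair $0<\mu<L$ can be normalized in this way by scaling the costs. Agent $i$ alone knows $U^i$ and $U^i_N$ and observes its own state, and hence its past disturbances. All other data, including the dynamics and the disturbance laws, are public.

**Definition 1.** In a *protocol*, the agents and the central system write bits on a common board at each time $n$, in any number of rounds. The board determines who writes next and when the exchange ends. Each agent then applies its input. The bits and inputs of an agent are measurable functions of the board and of what that agent knows. In a *randomized* protocol, all these rules may also depend on shared random variables that are independent of $w$.

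A protocol is *$\epsilon$-optimal* if, for all costs satisfying Assumption 3, its inputs satisfy (2) almost surely and its expected cost is at most $J^*+\epsilon$. The least worst-case number of bits of such a protocol is denoted by $\mathrm{CC}_{\rm det}(\epsilon)$ or $\mathrm{CC}_{\rm ran}(\epsilon)$. Local computation is not charged.

**Remark 1.** The coupling constraint of [1] contains no expectation, and we impose it on almost every sample path. Multipliers that do not depend on the disturbances dualize only the weaker constraint on expected consumption. Our lower bounds do not concern that relaxation, and we use none of the convergence statements of [1]. Our costs form a subclass of those allowed in [1], and keeping the dynamics private can only make the task harder.

## 3. Cost revelation method

Both protocols announce the disturbances as they occur. Each $w^i(n)$ is rounded to a grid of mesh $\epsilon$, which takes $O(\log(1/\epsilon))$ bits and changes $f$ by at most $C\epsilon$ on feasible inputs. For the rounded disturbances, define $V_N=f$ and

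$$\begin{aligned}Q_n(u_{1:n},w_{1:n-1})&=\mathbf E_{w(n)}V_{n+1}(u_{1:n},w_{1:n}),\\ V_n(u_{1:n-1},w_{1:n-1})&=\min_{v\in\mathcal A_n}Q_n(u_{1:n-1},v,w_{1:n-1}).\end{aligned}\tag{3}$$

Gradients of $f,Q_n,V_n$ are taken with respect to the inputs. By independence and telescoping, any feasible policy has rounded cost $V_1+\sum_n\mathbf E[Q_n-V_n]$, where the terms are evaluated along the policy. Thus $J^*\ge V_1-C\epsilon$, and

$$J(u)-J^*\le\sum_{n=1}^T\mathbf E[Q_n-V_n]+C\epsilon. \tag{4}$$

All reachable state–input pairs lie in a fixed cube. For $0<\delta\le1$, the *$\delta$-table* of a cost lists its gradients on a grid of mesh $\delta$ in that cube, rounded to integer multiples of $\delta$. Neighboring entries differ by a bounded number of multiples of $\delta$. The first entry and the successive differences therefore take $O(\delta^{-d})$ bits. Terminal costs are tabulated in the same way.

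For each possible table, fix in advance a cost that satisfies Assumption 3 and produces that table. These representatives define functions $\hat f,\hat Q_n,\hat V_n$ that are known to everyone. Since the gradients are Lipschitz,

$$\|\nabla f-\nabla\hat f\|\le C\delta\quad\text{at all feasible inputs.} \tag{5}$$

In the *cost revelation method*, the agents publish their tables once, and at time $n$ they apply the minimizer of $\hat Q_n$ over $\mathcal A_n$. This is the centralized method at finite precision.

## 4. Combination of cost revelation and multilevel sampling

With shared randomness, coarser tables can be corrected by sampling. We define recursive estimates of $\nabla V_n$ and $\nabla Q_n$ at a publicly known feasible argument, with an accuracy parameter $0<\eta\le\delta$. To estimate $\nabla V_N$, each agent writes its block of $\nabla f$, rounded so that the total error is at most $\eta$. This is the only step that writes bits.

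*Averaging step.* To estimate $\nabla Q_n$, let $k=\lceil\log_2(2\delta/\eta)\rceil$. For a value $\omega$ of $w(n)$, let $g_0(\omega)$ be the corresponding value of $\nabla\hat V_{n+1}$. For $l\ge1$, let $g_l(\omega)$ be an estimate of $\nabla V_{n+1}$ with accuracy $2^{-l}\delta$. The output is

$$\mathbf E g_0(w(n))+\sum_{l=1}^k\frac1{m_l}\sum_{r=1}^{m_l}\big(g_l(\omega_{l,r})-g_{l-1}(\omega_{l,r})\big),\qquad m_l=\big\lceil C_1k4^{-l}(\delta/\eta)^2\big\rceil. \tag{6}$$

The $\omega_{l,r}$ are independent shared samples of $w(n)$, and every call uses fresh randomness.

*Minimization step.* Starting from a fixed $v_0\in\mathcal A_n$, perform $\lceil C_2\log_2(2/\eta)\rceil$ iterations of

$$v_{r+1}=\operatorname{Proj}_{\mathcal A_n}(v_r-\tilde g_r/\Lambda). \tag{7}$$

Here $\Lambda>\mu$ is a public Lipschitz constant of $\nabla f$, and $\tilde g_r$ estimates $\nabla_{u(n)}Q_n$ at $v_r$ with accuracy $\eta/C_2$. The step returns the last iterate. It also estimates $\nabla Q_n$ at that iterate with the same accuracy, and returns the $u_{1:n-1}$ block as the estimate of $\nabla V_n$.

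**Algorithm 1** Combination of cost revelation and multilevel sampling

1. Publish the $\delta$-tables, with $\delta=\epsilon^{1/(d+2)}$.
2. **For** $n=1,\dots,T$ **do** Steps 3 and 4.
3. Run the minimization step at the current history, with $\eta=\sqrt\epsilon$.
4. Apply the returned input, and announce the rounded $w(n)$.

## 5. Communication cost and optimality

Theorem 1 bounds the cost of the two protocols, and Theorem 2 shows that their exponents cannot be improved. The lemmas are proved in the Appendix.

**Lemma 1.** *The functions $Q_n$ and $V_{n+1}$ are $\mu$-strongly convex in $u_{1:n}$, with $\Lambda$-Lipschitz gradients. If $v^*$ attains the minimum in (3), then $\nabla V_n$ is the $u_{1:n-1}$ block of $\nabla Q_n$ at $v^*$. At feasible arguments,*

$$\|\nabla Q_n-\nabla\hat Q_n\|+\|\nabla V_{n+1}-\nabla\hat V_{n+1}\|+\|v^*-\hat v\|\le C\delta,$$

*where $\hat v$ minimizes $\hat Q_n$ over $\mathcal A_n$.*

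**Lemma 2.** *For large enough constants $C_1,C_2$, every estimate with accuracy $\eta$ has root mean square error at most $\eta$. The minimization step at time $n$ returns $v\in\mathcal A_n$ with $\mathbf EQ_n(v)-V_n\le\eta^2$, and writes at most $C(\delta/\eta)^2(\log_2(2/\eta))^{3(N-n)+1}$ bits.*

**Theorem 1.** *Under Assumptions 1–3, for $0<\epsilon\le1/2$,*

$$\mathrm{CC}_{\rm det}(\epsilon)\le C\epsilon^{-d/2},\qquad \mathrm{CC}_{\rm ran}(\epsilon)\le C\epsilon^{-d/(d+2)}(\log(1/\epsilon))^{3N-2}.$$

**Proof.** Use cost revelation with $\delta=\sqrt\epsilon$. Since $\hat Q_n(\hat v)\le\hat Q_n(v^*)$, Lemma 1 gives

$$Q_n(\hat v)-Q_n(v^*)\le(Q_n-\hat Q_n)(\hat v)-(Q_n-\hat Q_n)(v^*)\le C\delta\|\hat v-v^*\|\le C\epsilon.$$

By (4), the excess cost is at most $C\epsilon$, and $O(\epsilon^{-d/2})$ bits are written.

For Algorithm 1, Lemma 2 and (4) give the same bound on the excess cost. The bit count follows from $\delta^{-d}=(\delta/\eta)^2=\epsilon^{-d/(d+2)}$. In both cases, replacing $\epsilon$ by $\epsilon/C$ finishes the proof. □

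**Remark 2.** For quadratic costs, rounded coefficients can replace the tables, so $O(\log(1/\epsilon))$ bits suffice. Without noise, iteration (7) applied to $f$ on $\mathcal A_1\times\dots\times\mathcal A_T$ uses $O(\log^2(1/\epsilon))$ bits, in the manner of [3]. A polynomial lower bound therefore needs both noise and nonquadratic costs.

The matching lower bounds hold for each of the following systems, which do not vary with $\epsilon$.

**Assumption 4.**

(a) $I\ge3$, $N\ge p+3$ and $x^i(1)=0$. All agents have the same controllable pair $(A,B)$, with $A$ invertible and $\operatorname{rank}B=q$.

(b) $\mathcal U=[0,1]^q$, $b(n)=\frac I3\mathbf 1$ for $n<T$, and $b(T)=\frac{2I}3\mathbf 1$.

(c) The disturbances have zero mean and norm at most $\sigma_0$, where $\sigma_0=\sigma_0(A,B,N)>0$ is fixed in the proof of Lemma 5. At each time, $w^1(n)$ and $w^2(n)$ have the same finitely supported law, and $w^3(n)$ has a bounded density.

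Such systems exist for all $p\ge q\ge1$. The smallest consists of three scalar agents with $N=4$.

The optimal input has no closed form, so we work with a property of its derivatives.

**Definition 2.** A $C^2$ function $F$ on $[-1,1]^M\times[-1,1]^M$ is *$(\alpha,\beta)$-coupled* if, at every point $(s,t)$ and for every $j$,

$$|\partial_{s_j}F|\le\frac\beta M,\qquad|\partial_{t_j}F|\le\frac\beta M,\qquad\partial_{s_j}\partial_{t_j}F\ge\frac\alpha M>0.$$

**Lemma 3.** *Let $F$ be $(\alpha,\beta)$-coupled. Two parties hold $s\in\{\pm1\}^M$ and $t\in\{\pm1\}^M$, respectively. They communicate, and the first outputs a number $\hat F$.*

*(i) Suppose the protocol is deterministic and $|\hat F-F(s,t)|\le\alpha/2$ for all inputs. Then, for uniform $(s,t)$, every transcript has probability at most $\exp(-\alpha^2M/(16\beta^2))$.*

*(ii) Suppose the protocol is randomized and $\mathbf E(\hat F-F(s,t))^2\le\beta^2/M$ for all inputs. Then it uses at least $cM$ bits when $M\ge M_0$, where $c$ and $M_0$ depend only on $\alpha/\beta$.*

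**Lemma 4.** *Let $u^*$ be feasible, with $\sum_iu^{*i}(n)=b(n)$ for all $n$ and $\nabla f(u^*,w)\le0$ componentwise. Suppose the derivative of $J$ at $u^*$ vanishes in every bounded adapted direction $v$ with $\sum_iv^i(n)=0$ for all $n$. Then $u^*$ is optimal, and every feasible $u$ satisfies*

$$J(u)-J^*\ge\frac\mu2\,\mathbf E\|u-u^*\|^2.$$

The hard costs are perturbations of

$$U^0(x,u)=\tfrac12\|x\|^2+\tfrac12\|u-\gamma\mathbf 1\|^2,\qquad U_N^0(x)=\tfrac12\|x\|^2,$$

where $\gamma$ is a large constant. With $z=(x,u)$, the stage costs of agents 1 and 2 are

$$U^1(z)=U^0(z)+\theta h^2\sum_{j=1}^Ms_j\,\psi\Big(\frac{z-z_j}h\Big),\qquad U^2(z)=U^0(z)+\theta h^2\sum_{j=1}^Mt_j\,\chi\Big(\frac{z-z_j}h\Big). \tag{8}$$

Here $\psi,\chi$ are smooth bumps, the $z_j$ are centers of disjoint cubes of side $h$, and $\theta$ is a small constant. All other costs equal $U^0$ or $U^0_N$.

The idea is as follows. Through the budget, the noise of agent 3 moves agents 1 and 2 to a common random cube at time $T$, with positive probability. Their gain from exchanging the resource there depends on $s_jt_j$ and on their relative displacement. That displacement is influenced by the first input, which must be chosen before anyone knows which cube will be reached.

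**Lemma 5.** *Under Assumption 4, there is $G_0$ such that the following holds for $G\ge G_0$. One can fix $\gamma,\theta,\psi,\chi,\alpha,\beta$ so that, for every small enough $h$, there are:*

- *points $z_1,\dots,z_M$, with $ch^{-d}\le M\le Ch^{-d}$;*
- *an $(\alpha,\beta)$-coupled function $F$;*
- *an affine function $\hat F:\mathbb R^q\to\mathbb R$.*

*For all $s,t\in\{\pm1\}^M$, the costs (8) satisfy Assumption 3, and every feasible policy satisfies*

$$\big(\hat F(u^1(1))-F(s,t)\big)^2\le Ch^{-2}\,(J(u)-J^*). \tag{9}$$

**Theorem 2.** *Let Assumptions 1–4 hold, with any $\mu<1<L$ and with $G\ge G_0$. For all small enough $\epsilon$,*

$$\mathrm{CC}_{\rm det}(\epsilon)\ge c\,\epsilon^{-d/2},\qquad\mathrm{CC}_{\rm ran}(\epsilon)\ge c\,\epsilon^{-d/(d+2)}.$$

*Both bounds hold even if only the bits written before the first input are counted.*

**Proof.** Run an $\epsilon$-optimal protocol on the costs (8). No disturbance has been observed at time 1. The first exchange is therefore a two-party protocol. One party holds $t$ and simulates agent 2. The other holds $s$, simulates everyone else, and outputs $\hat F(u^1(1))$. Applying (9) for each value of the shared randomness gives

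$$\mathbf E(\hat F-F(s,t))^2\le C\epsilon h^{-2}. \tag{10}$$

In the deterministic case, take $h=C_3\sqrt\epsilon$, with $C_3$ so large that the right side of (10) is at most $\alpha^2/4$. By Lemma 3(i), there are at least $e^{cM}$ transcripts. Hence at least $cM\ge c\epsilon^{-d/2}$ bits are needed.

In the randomized case, take $h=C_3\epsilon^{1/(d+2)}$. The right side of (10) is then $CC_3^{-d-2}h^d$, which is at most $\beta^2/M$ for large $C_3$. Lemma 3(ii) gives the bound $cM\ge c\epsilon^{-d/(d+2)}$. □

**Corollary 1.** *Let the assumptions of Theorem 2 hold.*

*(i) Consider a method that produces feasible inputs using $k\ge1$ iterations in total, each exchanging at most $W\ge1$ bits. Its worst-case excess cost is at least $c(kW)^{-2/d}$ if it is deterministic, and at least $c(kW)^{-1-2/d}$ if it is randomized.*

*(ii) For small $\epsilon$, there is a family of costs indexed by $2M=\Theta(\epsilon^{-d/2})$ independent fair bits, about which the board of every deterministic $\epsilon$-optimal protocol carries at least $cM$ bits of mutual information.*

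**Proof.** Part (i) follows by solving the bounds of Theorem 2 for $\epsilon$. For (ii), use the family (8) with $h=C_3\sqrt\epsilon$. The first transcript is a function of $(s,t)$, so its mutual information with $(s,t)$ equals its entropy. This is at least $cM$ by Lemma 3(i). □

Part (i) limits every finite-precision variant of the method of [1] that respects (2), whatever its step sizes, acceleration or function approximators. With $W=O(\log k)$, a deterministic method cannot guarantee the subgradient rate $O(k^{-1/2})$ once $d\ge5$. With $W$ polynomial in $k$, a uniform geometric rate is impossible even for randomized methods and scalar agents.

## 6. Two-agent example

Assumption 4 uses two agents with equal dynamics and discrete noise. The next result shows that a polynomial lower bound requires neither feature.

**Theorem 3.** *Let $I=2$, $p=q=1$, $N=3$, $\mathcal U=[0,2]$, $b(1)=1$, $b(2)=3$, and*

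$$x^i(n+1)=a_ix^i(n)+u^i(n)+w^i(n),\qquad x^i(1)=0,$$

*with distinct $a_1,a_2\in[0,1]$. Let the independent disturbances have zero mean and densities in $C^2(\mathbb R)$ supported in $[-0.1,0.1]$. For any $\mu<1<L$, large enough $G$ and small enough $\epsilon$,*

$$\mathrm{CC}_{\rm det}(\epsilon)\ge c\,\epsilon^{-1/4},\qquad\mathrm{CC}_{\rm ran}(\epsilon)\ge c\,\epsilon^{-1/5}.$$

**Proof.** Fix a nonzero smooth $\psi$ supported in $[-1/4,1/4]$. Let $z_1,\dots,z_M$ be the centers of disjoint intervals of length $h$ in $[2.9,3.6]$, to be chosen below. Use the terminal costs $U^0_N$ and

$$U^1(x,u)=U^0(x,u)+\theta h^2\sum_js_j\,\psi\Big(\frac{2u+a_1x-z_j}h\Big).$$

Define $U^2$ in the same way with $t_j$ and $a_2$. For large $\gamma$, $G\ge\gamma$ and small $\theta$, Assumption 3 holds and $\nabla f\le0$ on feasible inputs. We first impose the budgets as equalities and ignore the local constraints at time 2.

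At time 2, put $r_i=2u^i(2)+a_ix^i(2)$. The mean of $r_1,r_2$ is

$$z=3+\tfrac12\big(a_1x^1(2)+a_2x^2(2)\big),$$

whatever the split of the budget. Write $r_1=z+hy$, $r_2=z-hy$ and $\zeta_j=(z-z_j)/h$. Up to a constant, the expected remaining cost is

$$\sum_i\Big(\frac12+\frac{a_i^2}4\Big)(x^i(2))^2+\frac{z^2}2+h^2\Big[\frac{y^2}2+\theta\sum_j\big(s_j\psi(\zeta_j+y)+t_j\psi(\zeta_j-y)\big)\Big].$$

For small $\theta$, the bracket is strongly convex in $y$ and its minimizer is $O(\theta)$. At most one index $j$ then contributes. The minimum of the bracket is therefore $\sum_j\varphi(s_j,t_j,\zeta_j)$, where

$$\varphi(\sigma,\sigma',\zeta)=\min_y\big[\tfrac12y^2+\theta\sigma\psi(\zeta+y)+\theta\sigma'\psi(\zeta-y)\big].$$

This function vanishes for $|\zeta|\ge1/4$. The envelope theorem and differentiation of the first-order condition give

$$|\partial_\sigma\varphi|+|\partial_{\sigma'}\varphi|\le C\theta,\qquad\partial_\sigma\partial_{\sigma'}\varphi=\theta^2\psi'(\zeta)^2+O(\theta^3). \tag{11}$$

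At time 1, let $v=u^1(1)\in[0,1]$ and $\nu=(a_1-a_2)/2\ne0$. No bump is met at this time, because $2u^i(1)\le2$. Without the bumps, the total cost is, up to a constant,

$$H(v)=\big(1+\tfrac14a_1^2\big)v^2+\big(1+\tfrac14a_2^2\big)(1-v)^2+\tfrac12\big(3+\tfrac12a_2+\nu v\big)^2.$$

Since $H'(0)\le-1/4$ and $H'(1)\ge1/4$, its minimizer $v_0$ lies in $(0,1)$.

Let $\varrho$ be the density of $z$ when $v=v_0$. It is $C^2$ and supported in $[2.9,3.6]$, so $\nu\varrho'\ge c$ on some fixed interval. Place $M=\Theta(1/h)$ intervals of length $h$ inside that interval. With the bumps, the total cost is $H(v)+h^2\Phi(v)$, where

$$\Phi(v)=\sum_j\int\varphi\Big(s_j,t_j,\frac{z-z_j}h\Big)\varrho\big(z-\nu(v-v_0)\big)\,dz.$$

Both $\Phi'$ and $\Phi''$ are bounded uniformly in $h,s,t$, and $H''$ is a positive constant. The minimizer is therefore $v^*=v_0+h^2F(s,t)+O(h^4)$, with

$$F(s,t)=\frac1{H''}\sum_j\int\varphi\Big(s_j,t_j,\frac{z-z_j}h\Big)\,\nu\varrho'(z)\,dz.$$

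By (11), for a small fixed $\theta$ this function is $(\alpha,\beta)$-coupled, with $\alpha,\beta$ independent of $h$.

For small $h$, we have $v^*\in(0,1)$, and the inputs at time 2 lie within $0.3+O(h)$ of $3/2$. The policy is thus feasible, and Lemma 4 applies. For an $\epsilon$-optimal protocol, the number $\hat F=(u^1(1)-v_0)/h^2$ satisfies

$$\mathbf E(\hat F-F)^2\le C(\epsilon h^{-4}+h^4).$$

Apply Lemma 3(i) with $h=C_3\epsilon^{1/4}$ and Lemma 3(ii) with $h=C_3\epsilon^{1/5}$, where $C_3$ is large. □

## 7. Conclusion

We studied linear stochastic agents with smooth, strongly convex private costs and a budget that holds on every sample path. For a fixed horizon and number of agents, the worst-case communication exponents are $d/2$ for deterministic protocols and $d/(d+2)$ for randomized ones. On the systems of Assumption 4, deterministic decomposition is no more economical than publishing the costs, up to a constant factor. Sampling brings the exponent below one in every dimension.

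The dependence on $I$ and $N$ remains to be determined, as do the logarithmic factors in the randomized bound. The sharp exponents are also not settled here when all disturbances have smooth densities, or when the costs have uniformly bounded higher derivatives.

## Appendix

**Proof of Lemma 1.** We use backward induction from $V_N=f$ and (5). Expectation preserves strong convexity, the Lipschitz bound and the bound on the gradient error.

Write $u=u_{1:n-1}$. The function $V_n-\frac\mu2\|u\|^2$ is a partial minimum of a jointly convex function, so it is convex. The function $V_n-\frac\Lambda2\|u\|^2$ is a minimum of concave functions, so it is concave. Hence $V_n$ is differentiable with a $\Lambda$-Lipschitz gradient. Since $Q_n(\cdot,v^*)$ touches $V_n$ from above at $u$, their gradients agree there. The same statements hold for $\hat V_n$.

Suppose $\|\nabla Q_n-\nabla\hat Q_n\|\le\delta'$ at feasible arguments. Adding the variational inequalities for $v^*$ and $\hat v$ gives $\|v^*-\hat v\|\le\delta'/\mu$. Therefore $\|\nabla V_n-\nabla\hat V_n\|\le(1+\Lambda/\mu)\delta'$. There are only $T$ induction steps. □

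**Proof of Lemma 2.** Put $\ell=\log_2(2/\eta)$. We show by backward induction that the estimate of $\nabla V_n$ has the stated error and costs at most $C(\delta/\eta)^2\ell^{3(N-n)+1}$ bits. For $n=N$, the gradient is bounded and $C\ell$ bits suffice.

Assume the claim for $n+1$. By Lemma 1 and the induction hypothesis, $\mathbf E\|g_l-g_{l-1}\|^2\le C4^{-l}\delta^2$ for $l\ge1$. The variance of (6) is thus at most $C\eta^2/C_1\le\eta^2/2$. Its mean telescopes to $\mathbf Eg_k$, so its bias is at most $2^{-k}\delta\le\eta/2$. This proves the error bound for $\nabla Q_n$.

Since $2^k<4\delta/\eta$ and $k\le C\ell$, the number of bits for (6) is at most

$$C\sum_{l=1}^km_l4^l\,\ell^{3(N-n)-2}\le C(\delta/\eta)^2\ell^{3(N-n)}. \tag{12}$$

Now regard $Q_n$ as a function of $v=u(n)$. Put $\eta'=\eta/C_2$ and $e_r=(\mathbf E\|v_r-v^*\|^2)^{1/2}$. The exact projected gradient map fixes $v^*$ and is $(1-\mu/\Lambda)$-Lipschitz. Hence

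$$e_{r+1}\le(1-\mu/\Lambda)e_r+\eta'/\Lambda.$$

For large $C_2$, the last two iterates have $e_r\le2\eta'/\mu$. By Lemma 1, the estimate of $\nabla V_n$ has error at most $(1+2\Lambda/\mu)\eta'\le\eta$.

The point $v_{r+1}$ minimizes $\tilde g_r^\top(v-v_r)+\frac\Lambda2\|v-v_r\|^2$ over $\mathcal A_n$. Comparing with $v=v^*$, and using smoothness and convexity, gives

$$Q_n(v_{r+1})-Q_n(v^*)\le\tfrac\Lambda2\|v_r-v^*\|^2+\|\tilde g_r-\nabla Q_n(v_r)\|\,\|v_{r+1}-v^*\|.$$

At the last iteration, the right side has mean at most $C(\eta')^2\le\eta^2$. The step makes $O(\ell)$ calls, each of cost (12), which completes the induction. □

**Proof of Lemma 3.** We use two published results.

*Bounded differences* [17, Corollary 3.2 and Theorem 6.2]. Suppose a function $Y$ of independent variables changes by at most $c_j$ when the $j$th variable changes. Then $\operatorname{Var}Y\le\frac14\sum_jc_j^2$, and $\mathbf P(Y\le\mathbf EY-r)\le\exp(-2r^2/\sum_jc_j^2)$ for $r\ge0$.

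*Gap-Hamming* [14, Theorem 2.6]. Two parties hold $\xi,\xi'\in\{\pm1\}^k$ with $|\xi^\top\xi'|\ge2\sqrt k$. Finding the sign of $\xi^\top\xi'$ with probability at least $2/3$ requires $\Omega(k)$ bits, even with shared randomness.

For $\rho\in[-1,1]$, let the pairs $(s_j,t_j)$ be independent, with probabilities $(1+\rho s_jt_j)/4$. Let $m(\rho)$ be the mean of $F$. Differentiating the product measure gives

$$m'(\rho)=\sum_j\mathbf E\Big[\frac14\sum_{s_j,t_j=\pm1}s_jt_jF(s,t)\Big]\ge\alpha, \tag{13}$$

because the inner sum is the integral of $\partial_{s_j}\partial_{t_j}F$ over $[-1,1]^2$. Changing one sign changes $F$ by at most $2\beta/M$. Hence $\operatorname{Var}F\le4\beta^2/M$ for every $\rho$.

(i) The inputs that produce a given transcript form a product set $\mathcal S\times\mathcal T$, on which $\hat F$ depends only on the first input. For $s\in\{\pm1\}^M$, let $s^\circ\in\mathcal S$ be nearest to $s$ in Hamming distance, and let $t^\pm\in\mathcal T$ be nearest to $\pm s$. Then $|F(s^\circ,t^+)-F(s^\circ,t^-)|\le\alpha$, so

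$$F(s,s)-F(s,-s)\le\alpha+\frac{2\beta}M\big(2\operatorname{dist}(s,\mathcal S)+\operatorname{dist}(s,\mathcal T)+\operatorname{dist}(-s,\mathcal T)\big).$$

Average over uniform $s$, and let $r_{\mathcal S},r_{\mathcal T}$ be the mean distances to the two sets. The left side has mean $m(1)-m(-1)\ge2\alpha$. Thus $r_{\mathcal S}+r_{\mathcal T}\ge\alpha M/(4\beta)$. Bounded differences, applied to the two distances, gives

$$\mathbf P(\mathcal S)\,\mathbf P(\mathcal T)\le\exp\big(-2(r_{\mathcal S}^2+r_{\mathcal T}^2)/M\big)\le\exp\big(-\alpha^2M/(16\beta^2)\big).$$

(ii) Take a gap-Hamming instance of length $k=\lfloor\alpha^2M/(7\beta^2)\rfloor$. With shared randomness, draw independent uniform indices $i_j\in\{1,\dots,k\}$ and uniform signs $\sigma_j$. Put $s_j=\sigma_j\xi_{i_j}$ and $t_j=\sigma_j\xi'_{i_j}$. These pairs have the law above with $\rho=\xi^\top\xi'/k$.

By (13), $m(\rho)-m(0)$ has the sign of $\rho$ and magnitude at least $2\alpha/\sqrt k$. The variance bound and the hypothesis give $\mathbf E(\hat F-m(\rho))^2\le9\beta^2/M$. By Markov's inequality, the sign of $\hat F-m(0)$ is wrong with probability at most $9\beta^2k/(4\alpha^2M)<1/3$. The number $m(0)$ is public, so one additional bit solves gap-Hamming. □

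**Proof of Lemma 4.** Consider directions that transfer resource between two agents at time $n$, on an event in $\mathcal F_n$. They show that $\mathbf E[\nabla_{u^i(n)}f(u^*,w)\mid\mathcal F_n]$ does not depend on $i$. Call this vector $-\lambda(n)$, so that $\lambda(n)\ge0$. For feasible $u$, strong convexity gives

$$J(u)-J(u^*)\ge\sum_n\mathbf E\Big[\lambda(n)^\top\Big(b(n)-\sum_iu^i(n)\Big)\Big]+\frac\mu2\mathbf E\|u-u^*\|^2.$$

The first term on the right is nonnegative. □

**Proof of Lemma 5.** Constants in this proof do not depend on $\theta,h,j,s,t$.

*Step 1: the unperturbed problem.* Set $P_N=\mathrm{Id}$ and

$$R_n=\mathrm{Id}+B^\top P_{n+1}B,\quad K_n=-R_n^{-1}B^\top P_{n+1}A,\quad P_n=\mathrm{Id}+A^\top P_{n+1}A-K_n^\top R_nK_n.$$

The matrices $P_n$ are positive definite. Hence $K_n$ has rank $q$, and $A+BK_n=(\mathrm{Id}+BB^\top P_{n+1})^{-1}A$ is invertible.

Consider bounded adapted inputs with $\sum_iu^i(n)=b(n)$, ignoring $\mathcal U$ for now. Bars denote averages over the agents. Then $\bar u(n)=b(n)/I$, and $\bar x(n)$ does not depend on the policy. The formula

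$$u^i(n)=\bar u(n)+K_n\big(x^i(n)-\bar x(n)\big)+hR_n^{-1/2}y^i(n) \tag{14}$$

is a bijection between these inputs and the bounded adapted processes $y$ with $\sum_iy^i(n)=0$.

The unperturbed cost is a policy-independent term plus the standard quadratic costs of the deviations $(x^i-\bar x,u^i-\bar u)$. These deviations follow (1) with the zero-mean noise $w^i-\bar w$. Completing squares with the Riccati recursion shows that the expected cost is a constant plus $\frac12h^2\,\mathbf E\|y\|^2$.

Fix $\sigma_0$ so small that, for $y=0$, every coordinate of $u^i(n)-\bar u(n)$ has magnitude at most $1/20$. Let $Z^i$ be the value of $(x^i(T),u^i(T))$ for $y=0$. For general $y$, this pair equals $Z^i+hDy^i$, where $Dy^i=\sum_nD_ny^i(n)$ and

$$D_T=\begin{bmatrix}0\\R_T^{-1/2}\end{bmatrix},\qquad D_1=\begin{bmatrix}\mathrm{Id}\\K_T\end{bmatrix}(A+BK_{T-1})\cdots(A+BK_2)BR_1^{-1/2}.$$

The matrix $D_1$ is injective. Fix a unit vector $e\in\mathbb R^q$, and put $\tau=D_1e\ne0$ and $\Sigma=D_TD_T^\top$.

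Let $\psi$ be a nonzero $C^\infty$ function supported in the ball of radius $1/4$ about the origin of $\mathbb R^d$. Set $\chi=-\partial_\tau\psi$. A nonzero compactly supported function cannot be constant along any direction. Therefore $\chi\not\equiv0$, $\nabla_u\chi\not\equiv0$, and

$$\kappa=\frac1I\int\nabla\chi^\top\Sigma\,\nabla\chi>0.$$

*Step 2: the law of $(Z^1,Z^2)$.* Let $y=0$ and $i\in\{1,2\}$, and fix all disturbances except $w^3$. For $2\le n\le T$, the input $u^i(n)$ equals $-K_nw^3(n-1)/I$ plus an affine function of $w^3_{1:n-2}$. The map from $w^3$ to $u^i_{2:T}$ is thus block triangular with surjective diagonal blocks, so it is onto.

Since $T-2\ge p$, controllability shows that the affine map from $w^3$ to $Z^i$ is onto $\mathbb R^d$. Its linear part does not depend on the fixed disturbances. A surjective affine image of a bounded random vector with bounded density has bounded density. This applies to $Z^i$, and also to the term $K_Tw^3(T-1)$ in $u^i(T)$. Hence every cube $\Delta$ of side $h$ satisfies

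$$\mathbf P(Z^i\in\Delta)\le Ch^d,\qquad\mathbf P(Z^i\in\Delta\mid\mathcal F_{T-1})\le Ch^q. \tag{15}$$

By (14), $Z^1-Z^2$ is a linear function of $w^1-w^2$. It takes finitely many values, and it vanishes with some probability $\pi_0>0$. For small $h$, the two points can therefore lie in one cube only if they are equal. Let $\varrho$ be the density of the measure $\mathbf P(Z^1=Z^2\in\cdot\,)$. It is bounded, has bounded support, and has integral $\pi_0$.

*Step 3: the cubes.* Partition $\mathbb R^d$ into grid cubes of side $h$, and let $\varrho_h$ be the average of $\varrho$ on each cube. Then $\varrho_h\to\varrho$ in $L^1$ as $h\to0$. Keep the cubes $\Delta$ on which

$$\varrho_h\ge c_0\qquad\text{and}\qquad\int_\Delta|\varrho-\varrho_h|\le\theta h^d. \tag{16}$$

Since the support is bounded, a small constant $c_0$ ensures that the cubes failing the first condition carry mass at most $\pi_0/2$. For fixed $\theta$, only $o(h^{-d})$ cubes fail the second condition. Each cube carries mass at most $Ch^d$. So, for small $h$, the number $M$ of kept cubes lies between $ch^{-d}$ and $Ch^{-d}$.

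Call these cubes $\Delta_j$ and their centers $z_j$. Put

$$\zeta^i_j=(Z^i-z_j)/h,\qquad E_j=\{Z^1\in\Delta_j\}\cup\{Z^2\in\Delta_j\}.$$

In every $\Delta_j$, the input coordinates are within $1/20+h$ of $2/3$.

The bumps in each sum in (8) have disjoint supports, so the Hessians are $\mathrm{Id}+O(\theta)$. On feasible inputs, every partial derivative of $f$ is $-\gamma$ plus a term bounded independently of $\gamma$. Fix $\gamma\ge2$ so that all these derivatives are negative, and put $G_0=\gamma\sqrt q$. Since $U^0\ge1/2$ on the cubes, Assumption 3 holds for small $\theta$ and $h$.

*Step 4: the optimal policy.* Suppose $\|y\|_\infty\le1$ and $h$ is small. Every input coordinate is then within $1/10$ of the corresponding coordinate of $\bar u(n)$. The policy is feasible and meets no cube $\Delta_j$ before time $T$. Its cost is

$$J=\text{const}+h^2\,\mathbf E\Big[\tfrac12\|y\|^2+\theta\sum_j\big(s_j\psi(\zeta^1_j+Dy^1)+t_j\chi(\zeta^2_j+Dy^2)\big)\Big]. \tag{17}$$

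Let $\Psi_j(y)$ and $X_j(y)$ be the gradients in $y$ of $\psi(\zeta^1_j+Dy^1)$ and $\chi(\zeta^2_j+Dy^2)$. Put $\Gamma=\sum_j(s_j\Psi_j+t_jX_j)$, where we now allow $s,t\in(-2,2)^M$. By disjointness of the supports, $\Gamma$ and its $y$-derivatives of each fixed order are uniformly bounded.

The orthogonal projection onto adapted zero-sum processes is

$$(\Pi g)^i(n)=\mathbf E\big[g^i(n)-\bar g(n)\mid\mathcal F_n\big].$$

It is bounded for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The stationarity condition for (17) is

$$y=-\theta\,\Pi\,\Gamma(y). \tag{18}$$

For small $\theta$, the right side is a smooth contraction on $L^\infty$. So (18) has a unique solution, and $\|y\|_\infty\le C\theta<1$. By the implicit function theorem, this solution depends smoothly on $(s,t)$. Lemma 4 applies to the corresponding policy.

The vector $y^1(1)$ is deterministic. Define

$$F(s,t)=e^\top y^1(1),\qquad\hat F(v)=h^{-1}e^\top R_1^{1/2}\big(v-\bar u(1)\big).$$

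By (14), $F$ is the value of $\hat F$ at the optimal first input of agent 1. Lemma 4 now gives (9). It remains to check Definition 2.

*Step 5: first derivatives.* Fix $j$, and write $y_s=\partial_{s_j}y$, $y_t=\partial_{t_j}y$ and $y_{st}=\partial_{s_j}\partial_{t_j}y$. Primes denote derivatives in $y$. For small $\theta$ we have $\|Dy^i\|\le1/8$. Thus $\Psi_j$, $X_j$ and their derivatives, evaluated at $y$ or at $0$, vanish outside $E_j$. By (15), $\mathbf P(E_j)\le Ch^d$.

Differentiating (18) gives

$$y_s=-\theta\,\Pi\big[\Psi_j(y)+\Gamma'(y)y_s\big].$$

For small $\theta$, the last term can be absorbed into the left side in either norm. Using also $\|\Psi_j(y)-\Psi_j(0)\|_\infty\le C\theta$, we obtain

$$\|y_s\|_\infty\le C\theta,\qquad\|y_s\|_1\le C\theta h^d,\qquad\|y_s+\theta\Pi\Psi_j(0)\|_\infty\le C\theta^2. \tag{19}$$

The same bounds hold for $y_t$, with $X_j$ in place of $\Psi_j$. In particular,

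$$|\partial_{s_j}F|+|\partial_{t_j}F|\le C\theta h^d.$$

*Step 6: the mixed derivative.* A second differentiation gives

$$y_{st}=-\theta\,\Pi\big[\Psi_j'(y)y_t+X_j'(y)y_s+\Gamma''(y)[y_s,y_t]+\Gamma'(y)y_{st}\big].$$

By (19), the first two terms in the bracket have $L^1$ norm at most $C\theta h^d$. The third has norm at most $C\|y_s\|_1\|y_t\|_\infty\le C\theta^2h^d$. Absorbing the fourth gives $\|y_{st}\|_1\le C\theta^2h^d$. Substituting this bound and (19) back into the equation yields

$$\big\|y_{st}-\theta^2\,\Pi\big[\Psi_j'(0)\Pi X_j(0)+X_j'(0)\Pi\Psi_j(0)\big]\big\|_1\le C\theta^3h^d. \tag{20}$$

Only the block of agent 2 in $X_j(0)$ is nonzero, so

$$(\Pi X_j(0))^1(n)=-\tfrac1I\,\mathbf E\big[D_n^\top\nabla\chi(\zeta^2_j)\mid\mathcal F_n\big].$$

For $n<T$ this is $O(h^q)$, by (15). For $n=T$ the conditioning has no effect. Therefore

$$D(\Pi X_j(0))^1=-\tfrac1I\Sigma\nabla\chi(\zeta^2_j)+O(h^q).$$

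In the same way, $D(\Pi\Psi_j(0))^2=-\tfrac1I\Sigma\nabla\psi(\zeta^1_j)+O(h^q)$.

The only nonzero block of $\Psi_j'(0)g$ is that of agent 1, and it equals $D^\top\nabla^2\psi(\zeta^1_j)Dg^1$. The analogous formula holds for $X_j'(0)g$ and agent 2. Both vanish outside $E_j$. Taking the component of (20) that defines $F$, we get

$$\partial_{s_j}\partial_{t_j}F=\theta^2\,\mathbf E\,k(\zeta^1_j,\zeta^2_j)+O\big(\theta^3h^d+\theta^2h^{d+q}\big),$$

where

$$k(\zeta,\zeta')=-\frac1I\Big[\Big(1-\frac1I\Big)\nabla\partial_\tau\psi(\zeta)^\top\Sigma\nabla\chi(\zeta')-\frac1I\nabla\partial_\tau\chi(\zeta')^\top\Sigma\nabla\psi(\zeta)\Big].$$

Since $\partial_\tau\psi=-\chi$, integrating the second term by parts gives $\int k(\zeta,\zeta)\,d\zeta=\kappa$.

The variable $k(\zeta^1_j,\zeta^2_j)$ vanishes unless both $Z^1$ and $Z^2$ lie in $\Delta_j$, in which case they are equal. By (16),

$$\mathbf E\,k(\zeta^1_j,\zeta^2_j)=\int_{\Delta_j}k\Big(\frac{z-z_j}h,\frac{z-z_j}h\Big)\varrho(z)\,dz\ge h^d(c_0\kappa-C\theta).$$

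Consequently,

$$\partial_{s_j}\partial_{t_j}F\ge\theta^2h^d\big(c_0\kappa-C\theta-Ch^q\big).$$

Fix $\theta$ small, and then take $h$ small, so that the right side is at least $\frac12c_0\kappa\theta^2h^d$. Since $M=\Theta(h^{-d})$, the function $F$ is $(\alpha,\beta)$-coupled, with $\alpha,\beta$ independent of $h$. □
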